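\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\betab}{\bm{\beta}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\Yb}{\bm{Y}}
\newcommand{\yb}{\bm{y}}
\newcommand{\Hb}{\bm{H}}
\newcommand{\bb}{\bm{b}}
\newcommand{\rb}{\bm{r}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\zb}{\bm{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of Posterior Contraction for the Spike-and-Slab Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

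\maketitle

\begin{abstract}
We give a short proof of the theorem of Bai, Moran, Antonelli, Chen and Boland on posterior contraction for the spike-and-slab group lasso (SSGL) in grouped linear regression with unknown variance. A slight inflation of the variance shows that the marginal likelihood dominates the true density at every point, up to an exponential factor. As a result, the residual of a posterior draw is nearly orthogonal to every small set of groups, just as the true noise is. The rates for the coefficients then follow from the triangle inequality, and the rate for the variance follows from conjugacy. The proof uses no tests, covering numbers or Kullback--Leibler calculations, and quotes only a chi-squared tail bound. We obtain all three conclusions of the theorem, with almost sure convergence and the stated constant for the variance. We also remove an eigenvalue condition which restricts the number of groups to polynomial growth.
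\end{abstract}

\section{Introduction}\label{intro}

\subsection{Regression with Grouped Variables}

Predictors often come in blocks, such as the indicators that encode one factor or the basis functions that expand one covariate. With $G$ such blocks, the Gaussian linear model for a response $\Yb \in \R^n$ reads
\begin{equation}\label{model}
\Yb = \sum_{g=1}^{G} \Xb_g \betab_g + \bm{\varepsilon} = \Xb \betab + \bm{\varepsilon}, \qquad \bm{\varepsilon} \sim \N_n(\bm{0}, \sigma^2 \bm{I}_n),
\end{equation}
where $\Xb_g$ is a fixed $n \times m_g$ matrix and $\betab_g \in \R^{m_g}$. We are interested in the case where $G$ exceeds $n$, only $s_0$ of the groups are active, and $\sigma^2$ is unknown.

For this problem, \citet{Bai2022} proposed the \textit{spike-and-slab group lasso} (SSGL), a grouped version of the prior of \citet{RockovaGeorge2018}. Their main theorem \cite[Theorem 2]{Bai2022} states that the posterior contracts at the rate $\sqrt{s_0 \log G / n}$ for the coefficients, for the normalized prediction error, and for the variance.

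\subsection{Posterior Contraction with Unknown Variance}

The proof in \cite{Bai2022} follows the testing approach of \citet{GGV2000}. It bounds the prior mass of a Kullback--Leibler neighborhood and constructs a sieve for $(\betab, \sigma^2)$. It then builds tests from least squares fits over all small submodels, once for estimation and once more for prediction. The error probabilities of these tests, which involve noncentral chi-squared distributions, are controlled with arguments from \citet{SongLiang2023}.

More recently, \citet{Jeong2025} gave a general contraction theorem for Gaussian models with unknown variance. This is the simplest treatment of unknown variance that we know of. It uses a local test defined in four cases, an entropy bound and a Kullback--Leibler bound, and it yields convergence in mean with an unspecified constant in the radius. When $\sigma^2$ is \textit{known} and the spike is a point mass, \citet{Castillo2015} avoided tests by estimating the numerator and denominator in Bayes' formula directly. A recent direct argument, based on projections of the noise onto sparse submodels, appears in \citet{Li2026}.

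In this paper, we study the \textit{residual} $\Yb - \Xb\betab$ of a posterior draw. We combine two known ideas. The first, emphasized by \citet{Johnson2007} for model checking, is that a pivotal quantity keeps its distribution when it is evaluated at a posterior draw, provided that the data come from the prior predictive distribution. The second is that events which are exponentially unlikely under the prior predictive distribution are also unlikely under the truth. This goes back to \citet{Barron1988}, and \citet{Kleijn2021} developed it under the name of remote contiguity, pairing it with test sequences. Applied to the residual, it makes tests unnecessary. Our contributions are the following:
\begin{enumerate}
\item We prove \cite[Theorem 2]{Bai2022} in full from three elementary lemmas, without appeal to a general contraction theorem. One inequality gives the rates for estimation \textit{and} prediction, and $\sigma^2$ does not appear in it.
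\item We obtain the explicit radius for $\sigma^2$ from its conditional posterior, and almost sure convergence from a summable bound.
\item We dispense with the bound on $\lambda_{\max}(\Xb^T\Xb)$ assumed in \cite{Bai2022}. This is needed if $G$ is to grow faster than every power of $n$.
\end{enumerate}
Section \ref{prior} recalls the prior, Section \ref{theory} states the results, and Section \ref{discussion} discusses the scope of the method. Complete proofs are in Appendix \ref{proofs}.

\subsection{Notation}

We write $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the Euclidean and maximum norms, and $\norm{\bb}_{2,1} = \sum_g \norm{\bb_g}_2$ for a vector $\bb$ divided into groups. For $\xi \subseteq \{1, \ldots, G\}$, the subvector $\bb_\xi$ and the submatrix $\Xb_\xi$ consist of the groups in $\xi$, and $\Hb_\xi$ is the orthogonal projection onto the column space of $\Xb_\xi$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. Limits are taken as $n \to \infty$, and $a_n \asymp b_n$ means that $a_n = O(b_n)$ and $b_n = O(a_n)$. All $O(\cdot)$ and $o(\cdot)$ bounds are nonrandom.

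\section{The Spike-and-Slab Group Lasso}\label{prior}

For $\lambda > 0$, let $\bm{\Psi}(\betab_g | \lambda)$ be the probability density on $\R^{m_g}$ proportional to $\exp(-\lambda \norm{\betab_g}_2)$. The prior $\Pi$ analyzed in \cite{Bai2022} is
\begin{equation}\label{ssgl}
\begin{aligned}
\pi(\betab | \theta) &= \prod_{g=1}^{G} \left[ (1-\theta) \bm{\Psi}(\betab_g | \lambda_0) + \theta \bm{\Psi}(\betab_g | \lambda_1) \right], \\
\theta &\sim \mathcal{B}(1, G^c), \qquad \lambda_0 = (1-\theta)/\theta, \qquad \lambda_1 \asymp 1/n, \\
\sigma^2 &\sim \mathcal{IG}(c_0, d_0), \quad \textrm{independently of } (\betab, \theta).
\end{aligned}
\end{equation}
Here $c > 2$ and $c_0, d_0 > 0$ are fixed. The beta prior satisfies $\Pi(\theta > t) = (1-t)^{G^c}$ for $0 \leq t \leq 1$, and the inverse gamma density is proportional to $(\sigma^2)^{-c_0-1} e^{-d_0/\sigma^2}$. The component with parameter $\lambda_0$ is the spike, and the one with parameter $\lambda_1$ is the slab.

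\section{Asymptotic Theory for the SSGL}\label{theory}

Let $\PP_0$ and $\EE_0$ denote probability and expectation when $\Yb$ follows \eqref{model} with coefficients $\betab_0$ and a fixed variance $\sigma_0^2 \in (0, \infty)$. Almost sure statements hold for any joint distribution of the data across different values of $n$.

\subsection{Posterior Contraction Rates}

Put $S_0 = \{ g : \betab_{0g} \neq \bm{0} \}$, $s_0 = |S_0|$ and $m_{\max} = \max_g m_g$. We take $s_0 \geq 1$, as is implicit in \cite{Bai2022}, since the rate would otherwise be zero. The assumptions of that paper, with their original labels, are these:
\begin{enumerate}[label=(A\arabic*)]
\item $G \gg n$, $\log G = o(n)$ and $m_{\max} = O(\log G / \log n)$. \label{A1}
\item $s_0 \log G = o(n)$. \label{A2}
\item $\lambda_{\max}(\Xb^T \Xb) = O(n^\alpha)$ for some fixed $\alpha \geq 1$. \label{A3}
\item For some constants $\nu_1, \nu_2 > 0$ and integers $\bar{p}$ with $s_0 = o(\bar{p})$ and $\bar{p} = o(s_0 \log n)$, all eigenvalues of $\Xb_\xi^T \Xb_\xi$ lie in $[n\nu_1, n\nu_2]$ whenever $1 \leq |\xi| \leq \bar{p}$. \label{A4}
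\item $\norm{\betab_0}_\infty = O(\log G)$. \label{A5}
\end{enumerate}
We use neither \ref{A3} nor the upper bound on $\bar{p}$, and from $G \gg n$ we need only that $G \geq n$ eventually. The following theorem therefore contains \cite[Theorem 2]{Bai2022}.

\begin{theorem}[posterior contraction rates]\label{main}
Assume \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5}, and put $\epsilon_n = \sqrt{s_0 \log G / n}$. Under the prior \eqref{ssgl}, there are constants $M_1, M_2 > 0$ such that, $\PP_0$-almost surely,
\begin{align}
\Pi\left( \norm{\betab - \betab_0}_2 \geq M_1 \sigma_0 \epsilon_n \mid \Yb \right) &\to 0, \label{estimation} \\
\Pi\left( \norm{\Xb\betab - \Xb\betab_0}_2 \geq M_2 \sigma_0 \sqrt{n}\, \epsilon_n \mid \Yb \right) &\to 0, \label{prediction} \\
\Pi\left( |\sigma^2 - \sigma_0^2| \geq 4 \sigma_0^2 \epsilon_n \mid \Yb \right) &\to 0. \label{variance}
\end{align}
\end{theorem}

The proof rests on the identity
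\[
\Xb(\betab - \betab_0) = (\Yb - \Xb\betab_0) - (\Yb - \Xb\betab).
\]
For a posterior draw $\betab$, the left side lies in the span of $O(s_0)$ groups, up to a negligible error. Both vectors on the right are nearly orthogonal to every such span. Hence the left side is small.

\begin{remark}
Removing \ref{A3} enlarges the scope of the theorem. Applied to single groups, \ref{A4} gives $\mathrm{tr}(\Xb^T\Xb) \geq n \nu_1 G$. Since $\Xb^T\Xb$ has rank at most $n$, it follows that $\lambda_{\max}(\Xb^T\Xb) \geq \nu_1 G$. Thus \ref{A3} and \ref{A4} together force $G = O(n^\alpha)$, and then \ref{A1} forces the group sizes to be bounded. Theorem \ref{main} has neither restriction.
\end{remark}

\subsection{Dimensionality Recovery}

The same lemmas give the companion result \cite[Theorem 3]{Bai2022} on model size. Define the generalized dimensionality by
\[
|\bm{\gamma}(\betab)| = \#\{ g : \norm{\betab_g}_2 > \omega_g \}, \qquad \omega_g = \frac{1}{\lambda_0 - \lambda_1} \log\left[ \frac{1-\theta}{\theta} \left( \frac{\lambda_0}{\lambda_1} \right)^{m_g} \right].
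\]

\begin{theorem}[dimensionality]\label{dimension}
In the setting of Theorem \ref{main}, there is a constant $M_3$ such that, for all large $n$,
\[
\EE_0 \Pi\left( |\bm{\gamma}(\betab)| > M_3 s_0 \mid \Yb \right) \leq 2 G^{-2 s_0}.
\]
This bound is uniform over any class of vectors $\betab_0$ on which the assumptions hold uniformly.
\end{theorem}

\section{Discussion}\label{discussion}

We have derived the SSGL contraction rates by comparing a posterior residual with the true noise. Of the usual proof, we retain two estimates on the prior and one union bound. The unknown variance, which complicates the construction of tests, is helpful here. The prior charges values of $\sigma^2$ slightly above $\sigma_0^2$, and the corresponding Gaussian densities dominate the true one everywhere, up to a factor $e^{O(n\epsilon_n^2)}$. Near orthogonality does not depend on scale, so no preliminary bound on $\sigma^2$ is required.

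Conjugacy enters only in the proof of \eqref{variance}. The rates \eqref{estimation} and \eqref{prediction} hold for any fixed, independent prior on $\sigma^2$ whose density is continuous and positive at $\sigma_0^2$. We have not treated the separate results of \cite{Bai2022} on additive models, where the truncation of the basis expansions introduces a bias.

\appendix

\section{Proofs of Main Results}\label{proofs}

Throughout, the assumptions of Theorem \ref{main} are in force, $n$ is sufficiently large, and $L = n\epsilon_n^2 = s_0 \log G$. By \ref{A1} and \ref{A2},
\[
G \geq n, \qquad \log n \leq L = o(n), \qquad m_{\max} \leq \log G \leq n.
\]
By \ref{A4} for single groups and the triangle inequality,
\begin{equation}\label{design}
\norm{\Xb\bb}_2 \leq \sqrt{n\nu_2}\, \norm{\bb}_{2,1} \quad \textrm{for all } \bb.
\end{equation}
The only result we quote is the chi-squared bound of \citet[Lemma 1]{LaurentMassart2000}: for integers $d \geq 1$ and $x > 0$,
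\begin{equation}\label{chisq}
\Pr\big( \chi_d^2 \geq d + 2\sqrt{dx} + 2x \big) \leq e^{-x}, \qquad \Pr\big( \chi_d^2 \leq d - 2\sqrt{dx} \big) \leq e^{-x}.
\end{equation}

\subsection{Preliminary Lemmas}

The first lemma says that the prior favors nearly sparse vectors and gives enough mass to a neighborhood of $\betab_0$. Both parts have counterparts in \cite{Bai2022}. Let
\[
S(\betab) = \{ g : \norm{\betab_g}_2 > \epsilon_n^2 / G \}.
\]

\begin{lemma}\label{priorlemma}
\begin{enumerate}[label=(\roman*)]
\item For each fixed integer $K \geq 1$, $\Pi( |S(\betab)| \geq K s_0 ) \leq 2e^{-KL}$.
\item $\Pi( \norm{\betab - \betab_0}_{2,1} \leq 2\epsilon_n^2 ) \geq e^{-O(L)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\bm{\Psi}(\cdot | \lambda)$, polar coordinates show that $T = \lambda \norm{\betab_g}_2$ has density $t^{m_g - 1} e^{-t} / (m_g - 1)!$. Markov's inequality for $e^{T/2}$ and direct integration give
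\begin{equation}\label{gamma}
\Pr(T > t) \leq 2^{m_g} e^{-t/2}, \qquad \Pr(T \leq t) \geq e^{-t} (t/m_g)^{m_g}.
\end{equation}
Put $\theta_n = KL/G^c$, so that $G\theta_n \to 0$. If $\theta \leq \theta_n$, then $\lambda_0 \geq 1/(2\theta_n)$, and hence $\lambda_0 \epsilon_n^2 / G \geq G^{c-2}/(2K)$. Since $c > 2$ and $2^{m_g} \leq G$,
\begin{equation}\label{onegroup}
\Pi( g \in S(\betab) \mid \theta ) \leq \theta + G e^{-G^{c-2}/(4K)} \leq 2\theta_n \quad \textrm{for all } \theta \leq \theta_n.
\end{equation}

(i) We have $\Pi(\theta > \theta_n) = (1 - \theta_n)^{G^c} \leq e^{-KL}$. The groups are independent given $\theta$, so for $\theta \leq \theta_n$ the bound $\binom{G}{j} \leq (eG/j)^j$ yields
\[
\Pi( |S(\betab)| \geq Ks_0 \mid \theta ) \leq \binom{G}{Ks_0} (2\theta_n)^{Ks_0} \leq \left( \frac{2e \log G}{G^{c-1}} \right)^{Ks_0} \leq e^{-KL}.
\]

(ii) Fix $\theta \in [G^{-c}, 2G^{-c}]$, an interval whose prior mass tends to $e^{-1} - e^{-2}$. By \eqref{onegroup} with $K = 1$, the conditional probability that no $g \notin S_0$ belongs to $S(\betab)$ is at least $1 - 2G\theta_n \geq 1/2$. For $g \in S_0$, we keep only the slab and use $\bm{\Psi}(\betab_{0g} + \bb_g | \lambda_1) \geq e^{-\lambda_1 \norm{\betab_{0g}}_2} \bm{\Psi}(\bb_g | \lambda_1)$. With \eqref{gamma}, this gives
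\[
\Pi( \norm{\betab_g - \betab_{0g}}_2 \leq 1/n \mid \theta ) \geq G^{-c} e^{-\lambda_1 (\norm{\betab_{0g}}_2 + 1/n)} \left( \frac{\lambda_1}{n m_g} \right)^{m_g}.
\]
The right side is at least $e^{-O(\log G)}$, uniformly in $g$. Indeed, $\lambda_1 \norm{\betab_{0g}}_2 \leq \lambda_1 \sqrt{n} \norm{\betab_0}_\infty = O(\log G)$ by \ref{A5}, and $m_g \log(n m_g / \lambda_1) = O(m_{\max} \log n) = O(\log G)$ by \ref{A1}. Given $\theta$, these $s_0 + 1$ events are independent, so their intersection has probability at least $e^{-O(L)}$. On it, $\norm{\betab - \betab_0}_{2,1} \leq \epsilon_n^2 + s_0/n \leq 2\epsilon_n^2$. Integrating over $\theta$ completes the proof.
\end{proof}

Next, let $f_{\betab, \sigma^2}$ be the density of $\N_n(\Xb\betab, \sigma^2 \bm{I}_n)$, let $f_0$ be the true density, and let $\bar{f} = \int f_{\betab, \sigma^2} \, d\Pi$. We consider two joint distributions for $(\Yb, \betab, \sigma^2, \theta)$:
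\begin{itemize}
\item Under $\PP$, draw $\Yb$ from $f_0$ and then the parameters from $\Pi(\cdot \mid \Yb)$.
\item Under $\QQ$, draw $\Yb$ from $\bar{f}$ and then the parameters from $\Pi(\cdot \mid \Yb)$.
\end{itemize}
By Bayes' formula, $\QQ$ is also obtained by drawing the parameters from $\Pi$ and then $\Yb$ from \eqref{model}. The next lemma compares the two through a pointwise lower bound on $\bar{f}/f_0$. For known variance, a bound of this kind was obtained in \cite{Castillo2015} from Jensen's inequality. Here we inflate the variance instead.

\begin{lemma}\label{transfer}
There is a constant $C > 0$ such that $\PP(A) \leq e^{CL} \QQ(A)$ for every event $A$.
\end{lemma}

\begin{proof}
Consider the pairs $(\betab, \sigma^2)$ with $\norm{\betab - \betab_0}_{2,1} \leq 2\epsilon_n^2$ and $\sigma^2 = (1+t)\sigma_0^2$, where $\epsilon_n^2 \leq t \leq 2\epsilon_n^2$. This interval for $\sigma^2$ has prior mass of order $\epsilon_n^2 \geq 1/n \geq e^{-L}$. By Lemma \ref{priorlemma}(ii), these pairs thus have prior mass at least $e^{-O(L)}$.

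By Cauchy--Schwarz, $\norm{\bm{a} + \bb}_2^2 \leq (1+t)( \norm{\bm{a}}_2^2 + \norm{\bb}_2^2 / t )$. Hence, for every such pair and \textit{every} $\yb \in \R^n$,
\begin{align*}
\log \frac{f_0(\yb)}{f_{\betab, \sigma^2}(\yb)} &= \frac{n}{2} \log(1+t) + \frac{1}{2\sigma_0^2} \left[ \frac{\norm{\yb - \Xb\betab}_2^2}{1+t} - \norm{\yb - \Xb\betab_0}_2^2 \right] \\
&\leq \frac{nt}{2} + \frac{\norm{\Xb(\betab - \betab_0)}_2^2}{2\sigma_0^2 t} \leq \left( 1 + \frac{2\nu_2}{\sigma_0^2} \right) L,
\end{align*}
where the last step uses \eqref{design}. Integrating $f_{\betab, \sigma^2}$ over these pairs gives $\bar{f} \geq e^{-CL} f_0$ everywhere, for some constant $C > 0$. The claim follows because $d\PP / d\QQ = f_0(\Yb) / \bar{f}(\Yb)$.
\end{proof}

The last lemma is the standard union bound over submodels, in a form that does not involve the noise level. For an integer $1 \leq k \leq G$, define the cone
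\[
\mathcal{C}_k = \left\{ \zb \in \R^n : \norm{\Hb_\xi \zb}_2 \leq 4 \sqrt{k \log G / n} \, \norm{\zb}_2 \ \textrm{ whenever } |\xi| \leq k \right\}.
\]

\begin{lemma}\label{cone}
If $\zb \sim \N_n(\bm{0}, \sigma^2 \bm{I}_n)$, with any $\sigma > 0$, then $\Pr(\zb \notin \mathcal{C}_k) \leq G^{-k} + e^{-n/16}$.
\end{lemma}

\begin{proof}
We may take $\sigma = 1$. Since $\norm{\Hb_\xi \zb}_2$ is nondecreasing in $\xi$, it suffices to consider the at most $G^k$ sets with $|\xi| = k$. For each of them, $\norm{\Hb_\xi \zb}_2^2$ is chi-squared with at most $k m_{\max} \leq k \log G$ degrees of freedom. By \eqref{chisq} with $x = 2k \log G$, it exceeds $8k \log G$ with probability at most $G^{-2k}$. By \eqref{chisq} with $x = n/16$, we have $\norm{\zb}_2^2 < n/2$ with probability at most $e^{-n/16}$. Outside these events, $\zb \in \mathcal{C}_k$.
\end{proof}

\subsection{Proofs for Section \ref{theory}}

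\begin{proof}[Proof of Theorem \ref{main}]
Fix an integer $K \geq C + 2$, with $C$ from Lemma \ref{transfer}. Put $k = (K+1)s_0$ and $\eta = 4\sqrt{k \log G / n} = 4\sqrt{K+1}\, \epsilon_n$. For large $n$, we have $k \leq \min\{\bar{p}, G\}$ and $\eta \leq 1/2$, and the bound in Lemma \ref{cone} is at most $2e^{-KL}$. Write
\[
\rb = \Yb - \Xb\betab, \qquad \rb_0 = \Yb - \Xb\betab_0.
\]

\noindent\textbf{Part I: An event of high posterior probability.} Let $E_n$ be the event that
\[
|S(\betab)| \leq Ks_0, \qquad \rb \in \mathcal{C}_k, \qquad \rb_0 \in \mathcal{C}_k, \qquad \left| \frac{\norm{\rb_0}_2^2}{n\sigma_0^2} - 1 \right| \leq 3\epsilon_n.
\]
Under $\QQ$, the parameters follow the prior, and given them, $\rb \sim \N_n(\bm{0}, \sigma^2 \bm{I}_n)$. By Lemmas \ref{priorlemma}(i) and \ref{cone}, each of the first two conditions fails with $\QQ$-probability at most $2e^{-KL}$. By Lemma \ref{transfer}, each fails with $\PP$-probability at most $2e^{-2L}$.

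Under $\PP$, we have $\rb_0 \sim \N_n(\bm{0}, \sigma_0^2 \bm{I}_n)$. So each of the last two conditions also fails with $\PP$-probability at most $2e^{-2L}$. For the third this is Lemma \ref{cone}. For the fourth it is \eqref{chisq} with $x = 2L$, since $2\sqrt{2}\, \epsilon_n + 4\epsilon_n^2 \leq 3\epsilon_n$. Therefore
\[
\EE_0 \Pi(E_n^c \mid \Yb) = \PP(E_n^c) \leq 8e^{-2L} \leq 8/n^2.
\]
This is summable, so $\Pi(E_n^c \mid \Yb) \to 0$ almost surely.

\medskip
\noindent\textbf{Part II: Estimation and prediction error.} Suppose that $E_n$ holds, and let $\xi = S(\betab) \cup S_0$. Then $|\xi| \leq k$ and $\norm{\betab_{\xi^c}}_{2,1} \leq \epsilon_n^2$. Decompose
\[
\rb_0 - \rb = \Xb(\betab - \betab_0) = \vb + \wb, \qquad \vb = \Xb_\xi (\betab - \betab_0)_\xi, \quad \wb = \Xb_{\xi^c} \betab_{\xi^c}.
\]
By \eqref{design}, $\norm{\wb}_2 \leq \sqrt{n\nu_2}\, \epsilon_n^2$. Since $\vb = \Hb_\xi(\rb_0 - \rb - \wb)$ and both residuals lie in $\mathcal{C}_k$,
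\[
\norm{\vb}_2 \leq \eta \left( \norm{\rb_0}_2 + \norm{\rb}_2 \right) + \norm{\wb}_2 \leq \eta \left( 2\norm{\rb_0}_2 + \norm{\vb}_2 + \norm{\wb}_2 \right) + \norm{\wb}_2.
\]
As $\eta \leq 1/2$, we can rearrange this to obtain
\begin{equation}\label{key}
\norm{\vb}_2 + \norm{\wb}_2 \leq 4\eta \norm{\rb_0}_2 + 4\norm{\wb}_2 \leq \big( 16\sqrt{K+1} + o(1) \big) \sigma_0 \sqrt{n}\, \epsilon_n.
\end{equation}
With Part I, this proves \eqref{prediction} for $M_2 = 17\sqrt{K+1}$. By \ref{A4}, $\norm{\betab - \betab_0}_2 \leq \norm{\vb}_2 / \sqrt{n\nu_1} + \epsilon_n^2$, so it also proves \eqref{estimation} for $M_1 = M_2 / \sqrt{\nu_1}$.

\medskip
\noindent\textbf{Part III: The variance.} Write $\sigma^2 / \sigma_0^2 = U/V$, where
\[
U = \frac{2d_0 + \norm{\rb}_2^2}{n\sigma_0^2}, \qquad V = \frac{2d_0 + \norm{\rb}_2^2}{n\sigma^2}.
\]
On $E_n$ we have $|\rb_0^T \vb| = |(\Hb_\xi \rb_0)^T \vb| \leq \eta \norm{\rb_0}_2 \norm{\vb}_2$. Expanding $\rb = \rb_0 - \vb - \wb$, and using \eqref{key} and the bound on $\norm{\wb}_2$, we get
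\[
\left| \norm{\rb}_2^2 - \norm{\rb_0}_2^2 \right| \leq \norm{\vb + \wb}_2^2 + 2\norm{\rb_0}_2 \left( \eta \norm{\vb}_2 + \norm{\wb}_2 \right) = O(n\epsilon_n^2).
\]
Hence $|U - 1| \leq 3\epsilon_n + O(\epsilon_n^2)$ on $E_n$.

Given $(\betab, \Yb)$, the variance has the $\mathcal{IG}(c_0 + n/2, \, d_0 + \norm{\rb}_2^2/2)$ distribution. Thus the posterior distribution of $nV$ is $\chi^2_{n + 2c_0}$, whatever the value of $\Yb$. The posterior mean of $(V-1)^2$ is then $O(1/n)$, and Markov's inequality gives
\[
\Pi( |V - 1| > \epsilon_n/2 \mid \Yb ) = O(1/L) \to 0.
\]
Finally, if $E_n$ holds and $|V - 1| \leq \epsilon_n/2$, then
\[
\left| \frac{\sigma^2}{\sigma_0^2} - 1 \right| = \frac{|U - V|}{V} \leq \frac{7\epsilon_n/2 + O(\epsilon_n^2)}{1 - \epsilon_n/2} < 4\epsilon_n.
\]
This proves \eqref{variance}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimension}]
Take $K$ as above and $\theta \leq \theta_n = KL/G^c$, so that $\lambda_0 > \lambda_1$. As observed in \cite{RockovaGeorge2018, Bai2022}, the inequality $\norm{\betab_g}_2 > \omega_g$ says that $(1-\theta)\bm{\Psi}(\betab_g | \lambda_0) < \theta \bm{\Psi}(\betab_g | \lambda_1)$. Its prior probability given $\theta$ is therefore at most $2\theta \leq 2\theta_n$. With this bound in place of \eqref{onegroup}, the proof of Lemma \ref{priorlemma}(i) gives $\Pi( |\bm{\gamma}(\betab)| \geq Ks_0 ) \leq 2e^{-KL}$. Lemma \ref{transfer} now gives the claim with $M_3 = K$. The constants, and the point from which $n$ is large enough, depend on $\betab_0$ only through the bounds in the assumptions, which gives the uniformity.
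\end{proof}

\end{document}
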